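# A short proof of the solution set characterization for semi-infinite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Xiu and Chen showed that, for continuous data on a compact index set, a vector solves a semi-infinite complementarity problem exactly when it solves the two classical problems given by the lower and upper envelopes of the data. We prove this in three sentences, from the monotonicity of $t\mapsto\min(a,t)$. The proof needs only that the data be bounded in the index at each point, and it also gives a formula for the worst-case residual in the maximum norm. For linear problems with bounded coefficients, we give short proofs of two further theorems of the same authors: the comparison with the entrywise extreme problems, and the equivalence between the semi-infinite $R_0$ property and level-boundedness of the residual.

*2020 Mathematics Subject Classification.* 90C33, 90C34.

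*Key words and phrases.* Semi-infinite complementarity problem, natural residual, solution set, level-boundedness.

## 1. Introduction

Given $G:\mathbb R^n\to\mathbb R^n$, the complementarity problem $\mathrm{NCP}(G)$ asks for a vector $x$ with
$$x\ge 0,\qquad G(x)\ge 0,\qquad x^TG(x)=0 .$$
The monograph [4] is a general reference. When the mapping depends on a parameter $w$ in a set $\Omega$, one may ask for a single $x$ such that
$$x\ge 0,\qquad F(x,w)\ge 0,\qquad x^TF(x,w)=0\qquad\text{for all } w\in\Omega. \tag{1.1}$$
For random $w$, Chen and Fukushima [2] replaced this requirement by the minimization of an expected residual. Zhou, Xiu and Chen [8] studied the exact solutions of (1.1), under the name *semi-infinite complementarity problem*. Later work allows the index set to depend on $x$ [7] or treats tensor data [3].

We take the main theorem of [8] to be its characterization of the solution set $S^*$ of (1.1), which is the first contribution listed in the conclusions of that paper. It says that, for compact $\Omega$ and continuous $F$,
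$$S^*=\mathrm{SOL}(F_{\min})\cap \mathrm{SOL}(F_{\max}), \tag{1.2}$$
where $F_{\min}$ and $F_{\max}$ are the componentwise envelopes of $F$ over $\Omega$ [8, Theorem 2.2]. Its companion [8, Theorem 2.3] deals with linear data.

The proof in [8] is elementary and works with the products $x_iF_i(x,w)$. One inclusion is obtained by taking suprema of these products and then repeating the argument with infima. The other is obtained by bounding each product from below with one envelope and from above with the other. The tensor version in [3, Theorem 3.2] refers back to this argument. We know of no simpler earlier proof, and it is the one against which we compare.

Our proof replaces the product by $\min(x_i,F_i(x,w))$. This one quantity records both sign conditions as well as the complementarity condition, and it is nondecreasing in $F_i$ whatever the sign of $x_i$. Its extremes over $\Omega$ are therefore the residuals of the two envelope problems, and (1.2) can be read off. There are no separate inclusions, no sign estimates and no cases. The original proof is already short, so the saving in lines is modest. The argument does, however, explain (1.2) as a consequence of an identity valid at every $x\in\mathbb R^n$, whether or not $x$ is a solution.

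The saving is larger for the level-boundedness criterion [8, Theorem 5.3]. Its proof, which is followed in [3, Theorem 3.6], uses a normalized divergent sequence for one implication, and two index sets with a case analysis for the other. We obtain both implications from one inequality.

The ingredients are not new. The reformulation of complementarity by the minimum function is classical [4]. Evaluating a monotone function at the endpoints of an interval is a basic rule of interval arithmetic, a technique that Alefeld and Schäfer [1] applied to linear complementarity problems with interval data. The link between the $R_0$ property and growth of the residual is known for a single linear problem [6] and for stochastic problems [2, 5], and comparing a function with its homogeneous part is a standard device. Our contribution is the use of these ideas to shorten the proofs in [8]. None of the proofs below relies on a cited result.

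Section 2 proves (1.2) and its linear companion. Section 3 treats residual functions, and Section 4 concludes.

We close with notation. The set $\Omega$ is nonempty, $F$ maps $\mathbb R^n\times\Omega$ into $\mathbb R^n$, and $\mathrm{SOL}(G)$ is the solution set of $\mathrm{NCP}(G)$. Inequalities, infima and suprema of vectors and matrices are taken entrywise, and $x\wedge y$ is the vector with entries $\min(x_i,y_i)$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_\infty$ for the maximum norm.

## 2. Solution properties

For $x,y\in\mathbb R^n$,
$$x\ge0,\quad y\ge0,\quad x^Ty=0\qquad\Longleftrightarrow\qquad x\wedge y=0, \tag{2.1}$$
since each side says that, for every $i$, one of $x_i,y_i$ is zero and the other is nonnegative. Define
$$F_{\min}(x)=\inf_{w\in\Omega}F(x,w),\qquad F_{\max}(x)=\sup_{w\in\Omega}F(x,w).$$
If $\Omega$ is compact and $F$ is continuous, these extremes are finite and attained in each coordinate. The following statement therefore contains [8, Theorem 2.2].

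**Theorem 2.1.** *Assume that $F(x,\cdot)$ is bounded on $\Omega$ for each $x$. Then*
$$S^*=\mathrm{SOL}(F_{\min})\cap \mathrm{SOL}(F_{\max}).$$

*Proof.* For every $x\in\mathbb R^n$, the functions $t\mapsto\min(x_i,t)$ are nondecreasing and continuous, so
$$\inf_{w\in\Omega}\big(x\wedge F(x,w)\big)=x\wedge F_{\min}(x),\qquad \sup_{w\in\Omega}\big(x\wedge F(x,w)\big)=x\wedge F_{\max}(x). \tag{2.2}$$
The vectors $x\wedge F(x,w)$ all vanish if and only if their infimum and supremum both vanish. By (2.1) and (2.2), this is the assertion. $\square$

Next let $F(x,w)=M(w)x+q(w)$, with $M$ and $q$ bounded on $\Omega$. Let $M_{\min},q_{\min}$ and $M_{\max},q_{\max}$ be their entrywise infima and suprema, and put
$$L(x)=M_{\min}x+q_{\min},\qquad U(x)=M_{\max}x+q_{\max}.$$
These affine maps need not be the envelopes of $F$, but monotonicity still applies. Since continuous data on a compact set are bounded, the next result contains [8, Theorem 2.3].

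**Theorem 2.2.** *Let $F(x,w)=M(w)x+q(w)$, with $M$ and $q$ bounded on $\Omega$. Then*
$$\mathrm{SOL}(L)\cap\mathrm{SOL}(U)\subseteq S^*.$$
*Equality holds if, for each $i$, the $i$-th row of $(M_{\min},q_{\min})$ is the $i$-th row of $(M(w),q(w))$ for some $w\in\Omega$, and the same is true of $(M_{\max},q_{\max})$, possibly with another $w$.*

*Proof.* Both sets lie in $\mathbb R^n_+$, so let $x\ge0$. Then $L(x)\le F(x,w)\le U(x)$, and hence
$$x\wedge L(x)\ \le\ x\wedge F(x,w)\ \le\ x\wedge U(x)\qquad\text{for all } w\in\Omega.$$
If the outer terms vanish, so does the middle one, which gives the inclusion by (2.1). Under the row condition, each coordinate of an outer term equals that coordinate of the middle term for some $w$, which gives the converse. $\square$

One dimension suffices to show that neither envelope can be dropped from Theorem 2.1, and that the row condition cannot be dropped from the equality in Theorem 2.2.

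**Example 2.3.** Take $n=1$, $\Omega=[0,1]$ and $F(x,w)=w(x-1)$. Then $F_{\min}(x)=\min(0,x-1)$ and $F_{\max}(x)=\max(0,x-1)$, so
$$\mathrm{SOL}(F_{\min})=[1,\infty),\qquad \mathrm{SOL}(F_{\max})=[0,1],\qquad S^*=\{1\}.$$
On the other hand, $L\equiv-1$, so $\mathrm{SOL}(L)$ is empty and the inclusion in Theorem 2.2 is strict. In particular, the opposite inclusion, which is printed in the introduction of [8] and in [3, Theorem 3.2], does not hold in general.

## 3. Residual functions

Identity (2.2) also measures how far a point is from satisfying (1.1).

**Corollary 3.1.** *Assume that $F(x,\cdot)$ is bounded on $\Omega$ for each $x$. Then, for all $x\in\mathbb R^n$,*
$$\sup_{w\in\Omega}\|x\wedge F(x,w)\|_\infty=\max\big\{\|x\wedge F_{\min}(x)\|_\infty,\ \|x\wedge F_{\max}(x)\|_\infty\big\}.$$

*Proof.* A nonempty bounded set $T\subseteq\mathbb R$ satisfies $\sup_{t\in T}|t|=\max\{|\inf T|,|\sup T|\}$. Apply this to each coordinate in (2.2), and take the maximum over the coordinates. $\square$

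We return to linear data and set
$$\rho_q(x)=\sup_{w\in\Omega}\big\|x\wedge(M(w)x+q(w))\big\|,$$
writing $\rho_0$ when $q$ is replaced by zero. A function is *level-bounded* if all its sublevel sets are bounded. The residual used in [8, Theorem 5.3] is $\rho_q^2$, which is level-bounded exactly when $\rho_q$ is.

**Definition 3.2** ([8, Definition 5.1]). The family $M(w)$ has the *semi-infinite $R_0$ property* on $\Omega$ if $x=0$ is the only solution of (1.1) for $F(x,w)=M(w)x$.

By (2.1), this property says that $\rho_0$ vanishes only at the origin. The following result contains [8, Theorem 5.3].

**Theorem 3.3.** *Let $M$ and $q$ be bounded on $\Omega$. Then $\rho_q$ is level-bounded if and only if $M(w)$ has the semi-infinite $R_0$ property on $\Omega$.*

*Proof.* Put $Q=\sup_w\|q(w)\|$. The inequality $|\min(a,b)-\min(a',b')|\le|a-a'|+|b-b'|$ shows that $\rho_0$ is Lipschitz with constant $1+\sup_w\|M(w)\|$, and that
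$$|\rho_q(x)-\rho_0(x)|\le Q\qquad\text{for all }x\in\mathbb R^n. \tag{3.1}$$
By (3.1), $\rho_q$ is level-bounded if and only if $\rho_0$ is. Now $\rho_0(tx)=t\rho_0(x)$ for $t\ge0$. If $\rho_0$ has a nonzero root, it therefore vanishes on a ray and is not level-bounded. Otherwise its minimum $\gamma$ on the unit sphere is positive, and $\rho_0(x)\ge\gamma\|x\|$ makes it level-bounded. $\square$

## 4. Conclusions

The characterization of the solution set in [8] follows from one fact: taking the minimum with $x$ commutes with infima and suprema over the index set. The same monotonicity gives the linear companion theorem, while the Lipschitz continuity and homogeneity of the minimum give the level-boundedness criterion. Compactness and continuity have been replaced by boundedness throughout, although we regard this as a by-product of the proofs. The semismoothness and error bound theorems of [8] are not treated here.

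Our argument depends on the coordinatewise order of $\mathbb R^n$. It would be interesting to know what should replace the two envelopes for problems over second-order or semidefinite cones.
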